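# Optimal Backup Complexity in Continuous-Time Reinforcement Learning via Mixed Holding Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration with time step $u$ needs on the order of $1/u$ Bellman backups. The Hamiltonian flow of Nguyen (2026) aims to separate the algorithmic step from $u$, but its explicit update is stable only for steps of order $u$. We show that long holding times remove this restriction. Short transitions measure the Hamiltonian residual, and long transitions under one fixed action transport it. For smooth, uniformly elliptic, entropy-regularized problems on the torus, the resulting model-free iteration converges globally and geometrically, with a step size and a rate independent of $u$. This holds in every dimension, for every discount rate, and with controlled volatility. The continuous-time optimal value and $q$-function are obtained to accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ backups. We then treat an arbitrary finite set of holding times. If $\Gamma$ is the largest ratio between consecutive time scales, the optimal number of backups for high accuracy is $\sqrt\Gamma$, up to logarithmic factors. The lower bound covers all coordinate-free backup rules, including nonlinear and model-dependent ones.

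## 1. Introduction

Controllers in robotics and finance hold some actions briefly and others for a long time. Their replay buffers therefore contain transitions of very different durations. Continuous-time reinforcement learning (RL) usually treats this variation as a source of discretization error. We ask whether it can make learning faster.

Small time steps cause two separate difficulties. First, the $Q$-function stops ranking actions (Tallec et al., 2019). The advantage rate $q$ of Jia and Zhou (2023) resolves this. Second, a backup over time $u$ contracts the error only by $e^{-\beta u}$, where $\beta$ is the discount rate. Fitted value iteration thus solves about $1/u$ regression problems in sequence.

Nguyen (2026) proposed a decoupled scheme for irregular holding times. It estimates $q$ from the current value $V$ and then moves $V$ along the flow $\dot V=H(V)$, where $H$ is the soft Hamiltonian. The flow step $\tau$ is meant to be independent of the environment's time step. However, this flow is a parabolic equation, and its explicit discretization requires $\tau\le 2u$ (Section 3.1). The second difficulty remains.

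We resolve it by evaluating the Hamiltonian at the end of a long random hold:

$$V_{k+1}(x)=V_k(x)+\tau\,\mathbb E_x^{a_0}\big[H_u(V_k)(X_T)\big].\tag{1}$$

Here $H_u$ is computed from transitions of length $u$, the action $a_0$ is arbitrary and fixed, and $T$ is spread over all time scales. Long transitions act only on the residual, so they add no bias.

**Contribution.** We prove three results.

(1) Iteration (1) converges geometrically in both $V$ and $q$, with a step and a rate independent of $u$. It needs no starting point near the optimum, no large discount rate, and no smallness condition on the control of the volatility.

(2) Any set of holding times whose consecutive ratios are at most $\Gamma$ supports an algorithm with $\tilde O(\sqrt\Gamma)$ backups. Even with one holding time, this improves quadratically on value iteration, without reversibility.

(3) Every coordinate-free backup algorithm needs $\tilde\Omega(\sqrt\Gamma)$ backups to reach high accuracy. Within this class, mixed time scales give an exponential speedup over a single one.

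**Organization.** Section 2 sets up the control problem. Section 3 presents the algorithm and the complexity model. Section 4 states the theorems with proof sketches. Related work is in Appendix A, background results are in Appendix B, and full proofs are in Appendices C–E.

## 2. Preliminaries

### 2.1 Stochastic control formulation

The state lies in $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ and follows

$$dX_t=b(X_t,a_t)\,dt+\Sigma(X_t,a_t)^{1/2}\,dB_t .$$

The action space $\mathcal A$ is a compact metric space with a reference probability measure $da$. Policies are densities with respect to $da$. Given $\alpha,\beta>0$, the objective is the entropy-regularized return of Wang et al. (2020),

$$\mathbb E\int_0^\infty e^{-\beta t}\big(r(X_t,a_t)-\alpha\log\pi(a_t\mid X_t)\big)\,dt .$$

**Assumption 2.1.** The functions $b,\Sigma,r$ and all their $x$-derivatives are continuous on $\mathbb T^d\times\mathcal A$. For a constant $B\ge1$, we have $\Sigma\succeq B^{-1}I$, and all entries and their $x$-derivatives of order at most $s$ are bounded by $B$.

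Here $s=s(d)$ is a sufficiently large integer (see Appendix B).

### 2.2 Generators and Hamiltonians

Let $L^a=b(\cdot,a)\cdot\nabla+\frac12\operatorname{Tr}(\Sigma(\cdot,a)\nabla^2)$. Write $P_t^af(x)=\mathbb E_x^af(X_t)$ for the semigroup obtained by holding action $a$. Put $A^a=\beta-L^a$ and

$$\mathcal Q(q)(x)=\alpha\log\int e^{q(x,a)/\alpha}\,da,\qquad \pi[q]=e^{(q-\mathcal Q(q))/\alpha}.$$

The map $\mathcal Q$ is 1-Lipschitz in the sup norm and commutes with adding a function of $x$. The advantage rate of $V$ is $q_V=r-A^aV$, and the Hamiltonian is $H(V)=\mathcal Q(q_V)$. The optimal value $V^*$ solves $H(V^*)=0$ (Tang et al., 2022). We write $q^*=q_{V^*}$.

### 2.3 The finite-step $q$-function

Transitions of length $u$ give the model-free versions

$$A_u^a=\frac{I-e^{-\beta u}P_u^a}{u},\qquad q_V^u=r-A_u^aV,\qquad H_u(V)=\mathcal Q(q_V^u).$$

The map $V\mapsto V+uH_u(V)=u\,\mathcal Q(r+e^{-\beta u}P_u^aV/u)$ is an $e^{-\beta u}$-contraction. Hence $H_u$ has a unique bounded zero $V_u^*$, and

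$$\|V-V_u^*\|_\infty\le \frac{u}{1-e^{-\beta u}}\|H_u(V)\|_\infty .\tag{2}$$

We write $q_u^*=q^u_{V_u^*}$.

**Notations.** The norm and inner product of the Sobolev space $H^\sigma(\mathbb T^d)$ are $\|\cdot\|_\sigma$ and $\langle\cdot,\cdot\rangle_\sigma$, defined through $\Lambda=I-\Delta$. For functions of $(x,a)$, norms include a supremum over $a$. We fix $m=\lfloor d/2\rfloor+5$. Positive constants $c,C$ may change between occurrences and, unless stated otherwise, depend only on $(d,\alpha,\beta,B)$.

## 3. Formulation

### 3.1 Challenges in decoupling the step size

Take $b=0$, $\Sigma=I$ and an action-independent reward. The update $V\mapsto V+\tau H_u(V)$ multiplies the Fourier mode $\xi$ of the error by

$$1-\frac\tau u\Big(1-e^{-u(\beta+|\xi|^2/2)}\Big).$$

High modes diverge unless $\tau\le2u$. In that case the factor for the constant mode is at least $1-2\beta u$, so the iteration needs $\Omega(1/u)$ steps. With $H$ in place of $H_u$, every $\tau>0$ is unstable.

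The convergence proofs in Nguyen (2026) require uniform derivative bounds on the iterates, which fail in these unstable regimes. We do not rely on those results. Averaging $H_U$ over longer holding times $U$ permits larger steps, but it moves the fixed point.

### 3.2 The transported Hamiltonian flow

**Definition 3.1.** Let $0<u\le\mu\le1/2$. A probability law $\nu$ on $\{0\}\cup[u,\mu]$ is *balanced* if

$$\tfrac14(t+u)\le\mu\,\nu([0,t])\le4(t+u)\qquad(0\le t\le\mu).$$

The uniform law on $\{0,u,2u,\dots\}\cap[0,\mu]$ is balanced. Appendix D.2 gives a balanced law with $O(\log(1/u))$ atoms. Fix $a_0\in\mathcal A$ and define

$$R=\int P_t^{a_0}\,\nu(dt).$$

We store an accumulator $Y_k$ and set $V_k=RY_k$. With exact expectations, the following algorithm is (1) with $T\sim\nu$.

> **Algorithm 1: Transported Hamiltonian flow**
>
> **Input:** step $\tau$, balanced law $\nu$, action $a_0$, initial function $Y_0$.
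>
> For $k=0,1,2,\dots$:
>
> 1. **Long backup:** $V_k(x)=\mathbb E_x^{a_0}[Y_k(X_T)]$, where $T\sim\nu$ is independent of the path.
> 2. **Short backup:** $q_k(x,a)=r(x,a)+\big(e^{-\beta u}\mathbb E_x^a[V_k(X_u)]-V_k(x)\big)/u$.
> 3. **Flow step:** $Y_{k+1}=Y_k+\tau\,\mathcal Q(q_k)$. The actor is $\pi[q_k]$.

Each iteration consists of two regressions on constant-action transitions. It takes no state derivatives and never rolls out the current policy.

### 3.3 Backup algorithms

Let the available holding times be $\mathcal U=\{u=t_1<\dots<t_M\}\subset(0,1]$. Put $t_{M+1}=1$ and define the *gap ratio*

$$\Gamma=\max_{1\le j\le M}t_{j+1}/t_j .$$

**Definition 3.2.** A *backup algorithm* keeps a list $f_0=r,f_1,f_2,\dots$ of functions of $(x,a)$. Its record at $x$ is $F_k(x)=(f_0(x,\cdot),\dots,f_k(x,\cdot))$. In one backup it chooses a rule $\Psi$ and a law on $\{0\}\cup\mathcal U$ for an independent time $T$. It receives

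$$f_{k+1}(x,a)=\mathbb E_x^a\big[\Psi(F_k(x),F_k(X_T),a,T)\big]+\text{error}.$$

The target inside the expectation must be bounded and measurable. The backup has *precision* $\delta$ if the error is an arbitrary measurable function bounded by $\delta$ times the sup norm of the target. After $K$ backups, the outputs at $x$ are functions of $F_K(x)$.

The rules may depend on the model and on everything computed so far. They are coordinate-free: the same rule is applied at every state. This class contains Algorithm 1, the explicit Hamiltonian flow, and value iteration with momentum, anchoring or Anderson acceleration. It excludes methods that differentiate in the state or change the action within a transition.

## 4. Theoretical analysis

Assumption 2.1 is in force throughout.

**Theorem 4.1 (Convergence with a step independent of $u$).** There are $\mu\in(0,1/2]$ and $\tau,c,C>0$, depending only on $(d,\alpha,\beta,B)$, with the following property. Let $0<u\le\mu$, let $\nu$ be balanced, and let $Y_0$ be smooth with $\|Y_0\|_{C^s}\le B$. If Algorithm 1 runs with precision $0\le\delta\le cu^{m+2}$, then for every $k\ge0$,

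$$\|V_k-V_u^*\|_\infty+\|q_k-q_u^*\|_\infty\le Ce^{-ck}+Cu^{-m-2}\delta .\tag{3}$$

Moreover,

$$\|V_u^*-V^*\|_\infty+\|q_u^*-q^*\|_\infty\le Cu .\tag{4}$$

Taking $u$ of order $\varepsilon$ gives $(V^*,q^*)$ to accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ backups of polynomial precision.

**Proof sketch.** At frequency $\xi$, the operator $A_u^aR$ has size $(\mu+(1+|\xi|^2)^{-1})^{-1}$, whatever the action and the value of $u$. This gives dissipation in a high Sobolev norm, up to a sup-norm term. The maximum principle controls that term. A combination of the two norms then contracts in a tube around the entire trajectory of the continuous flow, and the iterates never leave the tube. See Appendix C. $\square$

The proof uses only smoothness and ellipticity of $L^{a_0}$. If critics can be evaluated at artificially perturbed states, Gaussian noise of variance $T$ can therefore replace the long hold. That variant uses coordinates and lies outside Definition 3.2.

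**Theorem 4.2 (Upper bound for any set of holding times).** Let $u=\min\mathcal U\le\mu$ and $0<\varepsilon\le1/2$. For precision $\delta\le(u\varepsilon)^C$, a backup algorithm computes $(V_u^*,q_u^*)$ to sup-norm accuracy $\varepsilon$ with at most

$$C\sqrt\Gamma\,\log^{5/2}\frac1{u\varepsilon}$$

backups. Its rules depend on the model only through $(d,\alpha,\beta,B)$ and the action space.

**Proof sketch.** Each time scale required by Algorithm 1 can be chosen as a multiple $nt$ of an available time $t$, with $n\le\Gamma$. We replace $(P_t^{a_0})^n$ by a Chebyshev expansion of degree $\tilde O(\sqrt n)$. The expansion is stable because the numerical range of an elliptic generator lies in a parabola. See Appendix D. $\square$

**Theorem 4.3 (Lower bound from a gap).** Let $u\le t_-<t_+\le1$ and suppose $\mathcal U\cap(t_-,t_+)=\varnothing$. Let $\ell=\log(1/\delta)\in[1,\infty)$. There is a two-action model with the following property. For every backup algorithm with

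$$1\le K\le \frac c\ell\sqrt{t_+/t_-},$$

there are backup errors of precision $\delta$ under which its outputs satisfy

$$\|\hat V-V_u^*\|_\infty\ge c\,(t_+/\ell)^{(s+2)/2},\qquad \|\hat q-q_u^*\|_\infty\ge c\,(t_+/\ell)^{(s+1)/2}.$$

**Proof sketch.** We choose a periodic reward whose diffusion time scale lies inside the gap. Long transitions see only averages over a period. Short transitions carry information only a distance $O(\sqrt{t_-\ell})$ per backup. The outputs thus remain constant on a region where the value and the action gap vary. See Appendix E. $\square$

**Corollary 4.4 (Backup complexity).** Fix $p\ge s+2$ and a sufficiently large $p'$. Let $K^*(\mathcal U)$ be the least positive number of backups that guarantees accuracy $u^p$ for $(V_u^*,q_u^*)$ at precision $u^{p'}$, over all models in Assumption 2.1. For all sufficiently small $u$,

$$\frac{c\sqrt\Gamma}{\log(1/u)}\le K^*(\mathcal U)\le C\sqrt\Gamma\,\log^{5/2}(1/u).$$

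Here the constants may also depend on $p,p'$.

**Proof.** Apply Theorem 4.2, and apply Theorem 4.3 to the largest gap. Since $t_+\ge u$, the errors in Theorem 4.3 exceed $u^p$ for small $u$. $\square$

With $M$ holding times, $\Gamma\ge u^{-1/M}$, and geometric spacing attains equality. This gives the following counts.

| Holding times | Method | Backups |
|---|---|---|
| $u$ only | Explicit Hamiltonian flow | $\Omega(u^{-1})$ |
| $u$ only | Best backup algorithm | $\tilde\Theta(u^{-1/2})$ |
| $M$ times, best spacing | Best backup algorithm | $\tilde\Theta(u^{-1/(2M)})$ |
| $u,2u,4u,\dots$ | Algorithm 1 | $O(\log(1/\varepsilon))$ |

For a single holding time we can take $t_+=1$, so the lower bound already applies at inverse-polylogarithmic accuracy.

## 5. Conclusion

The Hamiltonian flow can run with a step independent of the environment's time step, provided long transitions transport its residual. The optimal number of backups is determined, up to logarithms, by the largest gap among the available time scales.

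These results count backups rather than samples, and the precision exponent in (3) is not optimized. The constants come from regularity theory and are not explicit. The proof requires positive temperature, uniform ellipticity and a periodic state space. It does not cover the hard Hamiltonian or degenerate noise.

## Appendix A. Related works

**Continuous-time RL.** The decoupled iteration and the operator $H_u$ are from Nguyen (2026). The closest algorithm with a step-independent rate is the Sobolev-proximal method of Mou (2026). It includes statistical guarantees, but it differentiates the critic and assumes uncontrolled volatility. Yao et al. (2026) prove a local guarantee for model-free policy iteration, also with uncontrolled volatility.

For exact policy iteration, Ma et al. (2024) and Tran et al. (2025) obtain fast rates with volatility control in dimension one and under a smallness condition, respectively. In numerical analysis, comparison with a single linear operator usually rests on the Cordes condition (Smears and Süli, 2014). Theorem 4.1 needs none of these restrictions.

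**Acceleration and temporal abstraction.** For general Markov decision processes, first-order methods cannot achieve square-root dependence on the effective horizon (Goyal and Grand-Clément, 2023; see also Lee and Ryu, 2023). Akian et al. (2022) accelerate affine fixed-point problems under spectral conditions. Options can reduce the number of value iterations (Mann and Mannor, 2014), and dyadic powers of a transition operator speed up policy evaluation (Maggioni and Mahadevan, 2006).

Chow and Tsitsiklis (1991) use a hierarchy of spatial grids. Rakhsha et al. (2022) and the preprint *Implicit-Euler value iteration* (2026) accelerate planning with an approximate model. We know of no earlier matching upper and lower bounds in terms of the available holding times.

**Origins of the techniques.** Smoothing a residual to enlarge an explicit step is classical (Jameson and Baker, 1983). The weights in $R$ are a temporal analogue of the preconditioner of Bramble et al. (1990). Following a smooth solution through linearized stability is the method of Strang (1964).

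The Chebyshev expansion is that of Newman and Rivlin (1976) and Carne (1985). Functional calculus for operators with numerical range in a parabola was developed by Crouzeix (2004). The lower bound is a locality argument in the spirit of Linial (1992).

## Appendix B. Preliminaries for theoretical analysis

### B.1 Standard results

**(F1) Nonlinear regularity** (Krylov, 1987; Wang, 1992; Lunardi, 1995). Let $F(x,v,p,N)$ be smooth, Lipschitz in $(v,p,N)$, and convex and uniformly elliptic in $N$. Suppose $|\nabla_xF|\le C(1+|v|+|p|+|N|)$. Then $\partial_tW=F(x,W,\nabla W,\nabla^2W)$ has a smooth short-time solution on $\mathbb T^d$ for smooth initial data. Bounded solutions satisfy interior $C^{1+\gamma/2,2+\gamma}$ estimates, for some $\gamma>0$, in terms of the structure constants and $\sup|W|$. Schauder estimates then bound all higher derivatives.

**(F2) Linear smoothing.** For $\sigma\in\mathbb R$, $\kappa\ge0$ and $0<t\le1$,

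$$\|P_t^af\|_{\sigma+\kappa}\le Ct^{-\kappa/2}\|f\|_\sigma,\qquad \|P_t^af-f\|_\sigma\le Ct\|f\|_{\sigma+2}.$$

**(F3) Symbol calculus** (Taylor, 2011, Ch. 7). Put $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The class $S^\kappa$ consists of symbols with $|\partial_x^i\partial_\xi^jz|\le C_{ij}\langle\xi\rangle^{\kappa-|j|}$. The operator

$$\operatorname{Op}(z)f=\sum_{\xi\in\mathbb Z^d}z(x,\xi)\hat f(\xi)e^{ix\cdot\xi}$$

has order $\kappa$, meaning that it maps $H^{\sigma+\kappa}$ boundedly into $H^\sigma$ for all $\sigma$. For $z\in S^\kappa$ and $z'\in S^{\kappa'}$, the operator $\operatorname{Op}(z)\operatorname{Op}(z')-\operatorname{Op}(zz')$ has order $\kappa+\kappa'-1$. If $z\in S^0$ and $z\ge c>0$, Gårding's inequality gives

$$\operatorname{Re}\langle\operatorname{Op}(z)f,f\rangle_\sigma\ge\tfrac c2\|f\|_\sigma^2-C\|f\|_{\sigma-1/2}^2 .$$

Each bound depends on finitely many symbol seminorms.

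**(F4) Moser estimates** (Taylor, 2011, Ch. 13). For an integer $j\ge0$,

$$\|fg\|_j\le C(\|f\|_\infty\|g\|_j+\|f\|_j\|g\|_\infty).$$

If $\Phi$ is smooth and $\Phi(0)=0$, then $\|\Phi(f)\|_j\le C(\Phi,\|f\|_\infty)\|f\|_j$, also for vector-valued $f$.

**(F5) Numerical range** (Crouzeix and Palencia, 2017). For a square matrix $N$ and an entire function $\phi$, the norm $\|\phi(N)\|$ is at most $1+\sqrt2$ times the supremum of $|\phi|$ on $\{\langle Nv,v\rangle:\|v\|=1\}$.

Our proofs use finitely many Sobolev indices and symbol seminorms, determined by $d$. We choose $s(d)$ large enough to control all of them.

### B.2 The continuous flow and the soft maximum

**Lemma B.1.** The equation $\partial_tW=H(W)$ with $W(0)=Y_0$ has a global smooth solution. Each of its derivatives in $(t,x)$ is bounded uniformly over $t\ge0$. The same spatial bounds hold for $V^*$.

**Proof.** The Hamiltonian is convex in $\nabla^2W$. Its derivatives with respect to $\nabla^2W$, $\nabla W$ and $W$ are $\frac12\int\pi\Sigma\,da$, $\int\pi b\,da$ and $-\beta$, where $\pi=\pi[q_W]$. Its $x$-derivative is also a $\pi$-average and satisfies the bound in (F1).

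The maximum principle gives $|W|\le\|Y_0\|_\infty+\|r\|_\infty/\beta$. Short-time existence and the interior estimates on successive time windows give global existence and uniform bounds. The maximum principle also gives $\|\partial_tW(t)\|_\infty\le e^{-\beta t}\|H(Y_0)\|_\infty$. Thus $W(t)$ converges smoothly to the zero $V^*$ of $H$. $\square$

**Lemma B.2.** For bounded $q,e$,

$$\mathcal Q(q+e)-\mathcal Q(q)=\int\tilde\pi\,e\,da,\qquad \tilde\pi=\int_0^1\pi[q+\lambda e]\,d\lambda .\tag{5}$$

If $\|q\|_{C^j}$ and $\|e\|_\infty$ are bounded by a constant, then

$$\|\pi[q+e]-\pi[q]\|_j\le C\|e\|_j .\tag{6}$$

**Proof.** Differentiation in $\lambda$ gives (5). For (6), put $E=\exp(e/\alpha)-1$ and $\bar E=\int\pi[q]E\,da$. The difference equals $\pi[q](E-\bar E)/(1+\bar E)$. The denominator is bounded below, so (F4) applies. $\square$

## Appendix C. Proof of convergence (Theorem 4.1)

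Until $\mu$ is fixed in Section C.4, constants are independent of $u,\mu,\nu,\tau$ and $k$. Write

$$R=\nu_0I+R_+,\qquad \nu_0=\nu(\{0\}),\qquad R_+=\int_{[u,\mu]}P_t^{a_0}\,\nu(dt).$$

Balance gives $1/4\le\mu\nu_0/u\le4$ and $\mu\nu([u,t])\le8t$. By the layer-cake formula, every nonincreasing $\phi\ge0$ satisfies

$$\mu\int_{[u,\mu]}\phi\,d\nu\le8\int_0^\mu\phi(t)\,dt .\tag{7}$$

We also have

$$A_u^a=\Big(\frac1u\int_0^ue^{-\beta t}P_t^a\,dt\Big)A^a .\tag{8}$$

Together with (F2) and $u\le\mu$, this gives

$$\|Rf\|_\sigma\le C\|f\|_\sigma,\qquad \|A_u^aRf-A^af\|_\sigma\le C\mu\|f\|_{\sigma+4}.\tag{9}$$

### C.1 The transported generator

For a family of operators, write $Z\sim_\kappa z$ if the symbols $z$ are bounded in $S^\kappa$ and $Z-\operatorname{Op}(z)$ has order $\kappa-\frac12$ with uniform bounds. This relation is preserved by sums and averages. By (F3), orders add and symbols multiply under composition. Put $p^a(x,\xi)=\frac12\xi^\top\Sigma(x,a)\xi$.

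**Lemma C.1 (Frozen coefficients).** For $0<t\le1$ and $\kappa\ge0$,

$$\|(P_t^a-\operatorname{Op}(e^{-tp^a}))f\|_{\sigma+\kappa}\le Ct^{(1-\kappa)/2}\|f\|_\sigma .$$

In particular, $P_t^a\sim_0e^{-tp^a}$ uniformly over $t\in[0,1]$ and $a\in\mathcal A$.

**Proof.** Drop the index $a$. Ellipticity and the identity $tp(x,\xi)=p(x,\sqrt t\,\xi)$ give

$$|\partial_x^i\partial_\xi^je^{-tp}|\le C_{ij}\langle\xi\rangle^{-|j|}e^{-ct\langle\xi\rangle^2}.\tag{10}$$

Direct differentiation shows that $(\partial_t-L)\operatorname{Op}(e^{-tp})=\operatorname{Op}(\chi_t)$, where

$$\chi_t=-\big(L+ib\cdot\xi+i\Sigma\xi\cdot\nabla_x\big)e^{-tp}.$$

By (10), the symbols $t^{(1+\kappa)/2}\chi_t$ are bounded in $S^{-\kappa}$ for each $\kappa\ge0$. Duhamel's formula gives

$$\operatorname{Op}(e^{-tp})-P_t=\int_0^tP_{t-v}\operatorname{Op}(\chi_v)\,dv .$$

For $v\le t/2$, gain $\kappa$ derivatives from $P_{t-v}$. The integrand has norm at most $Ct^{-\kappa/2}v^{-1/2}$. For $v>t/2$, gain them from $\operatorname{Op}(\chi_v)$, which gives $Cv^{-(1+\kappa)/2}$. Integration proves the estimate. The last assertion is the case $\kappa=1/2$. $\square$

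**Lemma C.2 (Uniform positivity).** Let $J=\Lambda^{-1}+\mu I$ and $Z^a=A_u^aRJ$. Then $Z^a\sim_0z^a$ for real symbols satisfying $z^a\ge c$.

**Proof.** Define

$$\lambda_u^a=\frac{1-e^{-u(\beta+p^a)}}u,\qquad \rho=\int e^{-tp^{a_0}}\,\nu(dt).$$

Lemma C.1, the definition of $A_u^a$ and (8) give

$$R\sim_0\rho,\qquad uA_u^a\sim_0u\lambda_u^a,\qquad A_u^a\sim_2\lambda_u^a .$$

By (7) and (10), the symbol $\mu(\rho-\nu_0)$ is bounded in $S^{-2}$. Apply Lemma C.1 with $\kappa=5/2$ and then (7) with $\phi(t)=t^{-3/4}$. This shows that $\mu R_+\sim_{-2}\mu(\rho-\nu_0)$. Consequently,

$$Z^a=A_u^aR\Lambda^{-1}+A_u^a(\mu R_+)+\frac{\mu\nu_0}u(uA_u^a)\ \sim_0\ z^a:=\lambda_u^a\,\rho\,(\langle\xi\rangle^{-2}+\mu).$$

Put $h=\langle\xi\rangle^{-2}$. Ellipticity gives $\lambda_u^a\ge c/(h+u)$. Balance gives

$$\rho\ge c\,\nu([0,h\wedge\mu])\ge c\,\frac{(h\wedge\mu)+u}\mu .$$

Hence

$$z^a\ge c\,\frac{((h\wedge\mu)+u)(h+\mu)}{\mu(h+u)}\ge c .$$

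The last step follows by considering $h\le\mu$ and $h>\mu$ separately and using $u\le\mu$. $\square$

Call a policy $\pi$ *regular* if its $x$-derivatives are bounded by our constants, uniformly in $a$. For such a policy,

$$Z^\pi:=\int\pi(a\mid\cdot)Z^a\,da\ \sim_0\ \int\pi z^a\,da\ge c .$$

Gårding's inequality and interpolation give, for each fixed $j\ge0$,

$$\|Z^\pi g\|_j\le C\|g\|_j,\qquad \langle Z^\pi g,g\rangle_j\ge c\|g\|_j^2-C\|g\|_{-2}^2 .\tag{11}$$

### C.2 One-step dissipation

**Lemma C.3.** Let $\sigma\in\{m,m+2\}$. There are constants $\theta\in(0,1/4]$ and $\eta,\mu_0,C_0>0$ such that the following holds for $\mu\le\mu_0$ and $\tau\le\theta\mu$. Let $\pi$ be regular, let $y\in H^\sigma$, and put $g=J^{-1}y$. Suppose

$$y'=y+\tau(-Z^\pi g+n+\zeta),\qquad \|n\|_j\le\eta\|g\|_j\quad(j=\sigma-2,\sigma-1,\sigma).$$

Then $\mathcal E_\sigma(y)=\|y\|_\sigma^2+C_0\|y\|_\infty^2$ satisfies

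$$\mathcal E_\sigma(y')\le(1-c\tau)\mathcal E_\sigma(y)+C\tau\|\zeta\|_\sigma^2 .$$

**Proof.** We treat the two norms separately.

**Sobolev norm.** Introduce the inner product

$$[f,g]=\langle f,Jg\rangle_\sigma=\langle f,g\rangle_{\sigma-1}+\mu\langle f,g\rangle_\sigma,$$

with norm $[f]$. The Fourier multiplier of $J$ gives

$$\mu\|f\|_\sigma^2\le[f]^2\le2\|f\|_\sigma^2,\qquad [g]^2\ge\tfrac12\|y\|_\sigma^2,$$

and

$$\|g\|_{j-2}\le\|y\|_j,\qquad \mu\|g\|_j\le\|y\|_j .\tag{12}$$

By (11) and (12), $[Z^\pi g,g]\ge c_1[g]^2-C\|y\|_\infty^2$. Expanding the square,

$$\|y'\|_\sigma^2=\|y\|_\sigma^2-2\tau[Z^\pi g,g]+2\tau[n+\zeta,g]+\tau^2\|Z^\pi g-n-\zeta\|_\sigma^2 .$$

We have $[n]\le\eta[g]$. Since $\tau\le\theta\mu$, the last term is at most $C\theta\tau([g]^2+\|\zeta\|_\sigma^2)$. For small $\theta$ and $\eta$, Young's inequality gives

$$\|y'\|_\sigma^2\le(1-c_1\tau/2)\|y\|_\sigma^2+C_1\tau\big(\|y\|_\infty^2+\|\zeta\|_\sigma^2\big).\tag{13}$$

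**Sup norm.** Let $A^\pi=\int\pi A^a\,da$, and note that $Z^\pi g=\int\pi A_u^aRy\,da$. Since $\sigma>d/2+4$, Sobolev embedding, (9) and (12) give

$$\|Z^\pi g-A^\pi y\|_\infty\le C\mu\|y\|_\sigma,\qquad \|n\|_\infty\le C\eta\|y\|_\sigma .$$

The maximum principle gives $\|e^{-\tau A^\pi}y\|_\infty\le e^{-\beta\tau}\|y\|_\infty$. Taylor's formula gives

$$\|e^{-\tau A^\pi}y-y+\tau A^\pi y\|_\infty\le\tau^2\|(A^\pi)^2y\|_\infty\le C\tau\mu\|y\|_\sigma .$$

Therefore

$$\|y'\|_\infty\le e^{-\beta\tau}\|y\|_\infty+C\tau\big((\mu+\eta)\|y\|_\sigma+\|\zeta\|_\sigma\big).$$

Use $(\gamma v+w)^2\le\gamma v^2+w^2/(1-\gamma)$ with $\gamma=e^{-\beta\tau}$. For $\beta\tau\le1$, this yields

$$\|y'\|_\infty^2\le(1-\beta\tau/2)\|y\|_\infty^2+C_2\tau\big((\mu+\eta)^2\|y\|_\sigma^2+\|\zeta\|_\sigma^2\big).\tag{14}$$

Set $C_0=4C_1/\beta$. Decrease $\mu_0$ and $\eta$ until $C_0C_2(\mu_0+\eta)^2\le c_1/4$. Adding $C_0$ times (14) to (13) proves the lemma. $\square$

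### C.3 An invariant tube

Take $\theta,\eta,\mu_0$ valid for both values of $\sigma$, and set $\tau=\theta\mu$. Let $G(Y)=H_u(RY)$, so that the exact algorithm is $Y_{k+1}=Y_k+\tau G(Y_k)$. With $W$ from Lemma B.1, define

$$W_k=W(k\tau),\qquad \bar q_k=q^u_{RW_k},\qquad \pi_k=\pi[\bar q_k].$$

By Lemma B.1 and (9), the policies $\pi_k$ are regular uniformly in $k$. The same results and Lemma B.2 give the consistency bound

$$\Big\|G(W_k)-\frac{W_{k+1}-W_k}\tau\Big\|_{m+2}\le C\mu .\tag{15}$$

**Lemma C.4.** There is a constant $C_*$ such that, for all sufficiently small $\mu$, the sets

$$\mathcal T_k=\{Y:\mathcal E_{m+2}(Y-W_k)\le C_*\mu^2\}$$

have the following properties.

1. If $Y\in\mathcal T_k$ and $\|\zeta\|_{m+2}\le\mu$, then $Y+\tau(G(Y)+\zeta)\in\mathcal T_{k+1}$.
2. If $Y,Y'\in\mathcal T_k\cup\mathcal T_{k+1}$, then

$$\mathcal E_m\big(Y-Y'+\tau(G(Y)-G(Y')+\zeta)\big)\le(1-c\tau)\mathcal E_m(Y-Y')+C\tau\|\zeta\|_m^2 .$$

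**Proof.** Let $\|y_1\|_{m+2},\|y_2\|_{m+2}\le1$. Put $g_i=J^{-1}y_i$ and $g=g_1-g_2$. Since $q^u_{R(W_k+y_i)}=\bar q_k-Z^ag_i$, identity (5) gives

$$G(W_k+y_1)-G(W_k+y_2)=-Z^{\pi_k}g+n,\qquad n=\int(\pi_k-\tilde\pi)Z^ag\,da .$$

By Lemma C.2, (12) and Sobolev embedding, $\|Z^ag_i\|_\infty\le C\|y_i\|_m$. Thus (6) applies and gives, for integers $0\le j\le m+2$,

$$\|\pi_k-\tilde\pi\|_j\le C(\|g_1\|_j+\|g_2\|_j).\tag{16}$$

For part 1, take $y_1=Y-W_k$ and $y_2=0$. By (F4), (16) and (12),

$$\|n\|_j\le C\|g\|_{m-2}\|g\|_j\le C\|y_1\|_m\|g\|_j\qquad(m\le j\le m+2).$$

Whenever $C\|y_1\|_m\le\eta$, Lemma C.3 and (15) therefore give

$$\mathcal E_{m+2}\big(Y+\tau(G(Y)+\zeta)-W_{k+1}\big)\le(1-c\tau)\mathcal E_{m+2}(y_1)+C_3\tau\mu^2 .$$

Choose $C_*=C_3/c$. For small $\mu$, the required smallness of $y_1$ holds throughout $\mathcal T_k$. This proves part 1.

For part 2, take $y_1=Y-W_k$ and $y_2=Y'-W_k$. Both are $O(\mu)$ in $H^{m+2}$, because $\|W_{k+1}-W_k\|_{m+2}\le C\tau$. By (12) and (16), $\|\pi_k-\tilde\pi\|_m\le C\mu$. The spaces $H^{m-2},H^{m-1},H^m$ are algebras, so $\|n\|_j\le C\mu\|g\|_j$ for these three indices. For small $\mu$, Lemma C.3 applies with $\sigma=m$. $\square$

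### C.4 Proof of Theorem 4.1

Fix $\mu$ as in Lemma C.4. From now on, $\mu$ and $\tau$ are constants.

**Step 1: Exact backups.** Since $Y_0=W_0$, part 1 of Lemma C.4 gives $Y_k\in\mathcal T_k$ for all $k$. Part 2, applied to $Y_{k+1}$ and $Y_k$, gives $\|Y_{k+1}-Y_k\|_m\le Ce^{-ck}$. Hence $Y_k$ converges geometrically in $H^m$ to some $Y_\infty$ with $G(Y_\infty)=0$.

By uniqueness, $RY_\infty=V_u^*$. Since $H^m\subset C^4$, equations (8) and (9) give (3) for $\delta=0$. They also give

$$\|V_u^*\|_{C^4}\le C .\tag{17}$$

**Step 2: Inexact backups.** Denote the computed accumulators by $\hat Y_k$. They satisfy

$$\hat Y_{k+1}=\hat Y_k+\tau\big(G(\hat Y_k)+\zeta_k\big),\qquad \|\zeta_k\|_\infty\le C\delta\|\hat Y_k\|_\infty/u .$$

The errors need not be smooth, so we separate their rough part. Set

$$w_0=0,\qquad w_{k+1}=(1-\tau\nu_0/u)w_k+\tau\zeta_k,\qquad \tilde Y_k=\hat Y_k-w_k .$$

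Here $\theta/4\le\tau\nu_0/u\le1$. We have

$$-A_u^aRw_k=e_k-\frac{\nu_0}uw_k,\qquad e_k=\frac{e^{-\beta u}P_u^aRw_k-R_+w_k}u .$$

Because $\mathcal Q$ commutes with action-independent shifts,

$$\tilde Y_{k+1}=\tilde Y_k+\tau\big(G(\tilde Y_k)+\tilde\zeta_k\big),\qquad \tilde\zeta_k=\mathcal Q(q^u_{R\tilde Y_k}+e_k)-\mathcal Q(q^u_{R\tilde Y_k}).$$

We show by induction that $\tilde Y_k\in\mathcal T_k$ and $\|w_k\|_\infty\le C\delta/u\le1$. Suppose this holds through index $k$. Then the $\hat Y_j$ with $j\le k$ are bounded by a fixed constant. Hence $\|\zeta_j\|_\infty\le C\delta/u$, and the recursion gives the bound on $w_{k+1}$.

Both terms of $e_k$ have been smoothed for a time at least $u$. By (F2) and $m\ge4$,

$$\|e_k\|_{m+2}\le Cu^{-1-(m+2)/2}\|w_k\|_\infty\le Cu^{-m-1}\delta .$$

Lemma C.2 and (12) give $\|q^u_{R\tilde Y_k}-\bar q_k\|_{m+2}\le C$. Thus Lemma B.2 yields $\|\tilde\zeta_k\|_{m+2}\le Cu^{-m-1}\delta$. This is at most $\mu$ when $\delta\le cu^{m+2}$, so Lemma C.4 closes the induction.

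Part 2 of that lemma now gives $\|\tilde Y_k-Y_k\|_m\le Cu^{-m-1}\delta$. The same bound follows for $\|\hat Y_k-Y_k\|_\infty$. Computing $V_k$ and $q_k$ costs at most one further factor $C/u$. This proves (3).

**Step 3: Discretization bias.** On smooth functions, $A_u^a=A^a-\frac u2(A^a)^2+O(u^2)$ uniformly in $a$. Let $\pi^*=\pi[q^*]$, and let $v$ be the smooth solution of the linear elliptic equation

$$A^{\pi^*}v=\frac12\int\pi^*(A^a)^2V^*\,da .$$

Taylor expansion of $\mathcal Q$ gives $\|H_u(V^*+uv)\|_\infty\le Cu^2$. By (2), the function $f=V_u^*-V^*-uv$ satisfies $\|f\|_\infty\le Cu^2$. By (17), it is bounded in $C^4$. Interpolation gives

$$\|f\|_{C^2}\le C\|f\|_\infty^{1/2}\|f\|_{C^4}^{1/2}\le Cu .$$

Hence $\|V_u^*-V^*\|_{C^2}\le Cu$. Finally,

$$q_u^*-q^*=-A_u^a(V_u^*-V^*)-(A_u^a-A^a)V^*,$$

which is $O(u)$ by (8). This proves (4). $\square$

## Appendix D. Proof of the upper bound (Theorem 4.2)

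### D.1 Simulating a missing holding time

**Lemma D.1.** Let $u\le1/2$, $t\ge u$, and let $n\ge1$ be an integer with $nt\le1$. Suppose $0<\delta\le u^C$ for a sufficiently large $C$, and put $\ell=\log(1/\delta)$. For bounded $f$, one can compute $P_{nt}^{a_0}f$ with sup-norm error at most $\sqrt\delta\,\|f\|_\infty$, using at most $2\sqrt{n\ell}+1$ backups of duration $t$ and precision $\delta$.

**Proof.** Write $L=L^{a_0}$ and $P=P_t^{a_0}$. Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kinds.

**Step 1: An $L^2$ bound.** Let $v$ be smooth and complex-valued with $\|v\|_0=1$. Write $\langle-Lv,v\rangle_0=z_1+iz_2$. Integration by parts gives $z_1\ge c\|\nabla v\|_0^2-C$ and $|z_2|\le C\|\nabla v\|_0$. Therefore

$$z_2^2\le C(z_1+C).\tag{18}$$

For a point satisfying (18), put $\omega=e^{-t(z_1+iz_2)}$ and $\rho=|\omega|^2$. Then $\rho\le1+Ct$ and $2tz_1\rho\le1-\rho$. It follows that

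$$|1-\omega^2|^2\le(1-\rho)^2+4\rho t^2z_2^2\le(|1-\rho|+Ct)^2 .$$

Consequently,

$$(|\omega-1|+|\omega+1|)^2=2+2\rho+2|1-\omega^2|\le4+Ct .$$

Write $\omega=\cos\phi$ with $\phi$ complex. The left side equals $4\cosh^2(\operatorname{Im}\phi)$. Hence $|\operatorname{Im}\phi|\le C\sqrt t$ and $|T_k(\omega)|=|\cos k\phi|\le e^{Ck\sqrt t}$.

Every Fourier–Galerkin truncation of $-L$ has numerical range in the region (18). Apply (F5) to these matrices and the function $z\mapsto T_k(e^{-tz})$. The Galerkin semigroups converge strongly in $L^2$, so

$$\|T_k(P)\|_{L^2\to L^2}\le Ce^{Ck\sqrt t}.$$

**Step 2: A sup-norm bound.** The functions $g_k=T_k(P)f$ satisfy

$$g_0=f,\qquad g_1=Pf,\qquad g_{k+1}=2Pg_k-g_{k-1}.\tag{19}$$

By (F2) and $H^d\subset L^\infty$,

$$\|g_{k+1}\|_\infty\le\|g_{k-1}\|_\infty+Ct^{-d/2}\|g_k\|_0 .$$

Use also $U_k-U_{k-2}=2T_k$, $n\le1/u$ and $t\le1/n$. For $k\le n$, we obtain

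$$\|T_k(P)\|_{\infty\to\infty}+\|U_k(P)\|_{\infty\to\infty}\le u^{-C}e^{Ck/\sqrt n}.\tag{20}$$

**Step 3: Truncation.** Let $S_n$ be a simple random walk after $n$ steps. The identity $\cos^n\phi=\mathbb E\cos(S_n\phi)$ gives

$$P^nf=\sum_{k=0}^n\mathbb P(|S_n|=k)\,g_k .$$

Keep the terms with $k\le D:=\min\{n,\lceil2\sqrt{n\ell}\rceil\}$. By (20), Cauchy–Schwarz and Hoeffding's inequality, the omitted terms have norm at most

$$u^{-C}\,\mathbb E\big[e^{C|S_n|/\sqrt n};\,|S_n|>D\big]\,\|f\|_\infty\le Cu^{-C}\delta\|f\|_\infty .$$

**Step 4: Backup errors.** Run (19) with inexact backups. The computed functions satisfy

$$\hat g_k-g_k=\sum_{j<k}U_{k-1-j}(P)\zeta_j,\qquad \|\zeta_j\|_\infty\le2\delta\|\hat g_j\|_\infty .$$

Since $e^{C\sqrt\ell}\le C'\delta^{-1/8}$, a number $E=u^{-C}\delta^{-1/8}$ bounds both $D$ and the right side of (20) for $k\le D$. If $\delta$ is at most a sufficiently high power of $u$, then $4E^2\delta\le1$. Induction gives

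$$\|\hat g_k\|_\infty\le2E\|f\|_\infty,\qquad \|\hat g_k-g_k\|_\infty\le4E^3\delta\|f\|_\infty .$$

The total error is at most $Cu^{-C}\delta^{5/8}\|f\|_\infty$. This is at most $\sqrt\delta\,\|f\|_\infty$ once the exponent in the hypothesis is large enough. $\square$

### D.2 Proof of Theorem 4.2

Let $j_*$ be the largest integer with $2^{j_*}u\le\mu$. For $0\le j\le j_*$, let $t^{(j)}$ be the largest element of $\mathcal U$ not exceeding $2^ju$. Put

$$n_j=\lfloor2^ju/t^{(j)}\rfloor,\qquad h_j=n_jt^{(j)} .$$

Then $1\le n_j\le\Gamma$, $h_j\ge u$ and $2^{j-1}u<h_j\le2^ju$.

Give weight $u$ to time $0$ and weight $2^ju$ to time $h_j$. The total weight is $2^{j_*+1}u\in(\mu,2\mu]$. For $t\le\mu$, the weight of $[0,t]$ lies between $\max(u,t)$ and $\max(u,4t)$. The normalized law $\nu$ is therefore balanced.

Set $\delta=(u\varepsilon)^C$ with $C$ large. Any more precise backup also has this precision. Run Algorithm 1 from $Y_0=0$, computing each $P_{h_j}^{a_0}Y_k$ by Lemma D.1. The resulting long backup has precision $\sqrt\delta$. By Theorem 4.1, $C\log(1/\varepsilon)$ iterations achieve accuracy $\varepsilon$. Each iteration uses at most

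$$1+(j_*+1)\big(2\sqrt{\Gamma\log(1/\delta)}+1\big)$$

backups, and all other operations are pointwise. Since $j_*\le\log_2(1/u)$, the bound follows. $\square$

For dyadic holding times, every $n_j$ equals one. The law $\nu$ is then supported on $\{0\}\cup\mathcal U$, and Algorithm 1 needs only two backups per iteration.

## Appendix E. Proof of the lower bound (Theorem 4.3)

### E.1 The hard instance

Fix a smooth $2\pi$-periodic function $\varphi$ with mean one that vanishes on $[-2,2]$. Let $\mathcal A=\{-1,1\}$ with the uniform measure. For an integer $N\ge1$, put $\vartheta=Nx_1\bmod2\pi$ and

$$b(x,a)=ae_1,\qquad \Sigma=I,\qquad r(x,a)=\eta\varphi(\vartheta),\qquad \eta=N^{-s}/\|\varphi\|_{C^s}.$$

This model satisfies Assumption 2.1. By uniqueness and translation invariance, $V_u^*$ depends only on $\vartheta$. So does the half action gap

$$z=\tfrac12\big(q_u^*(\cdot,1)-q_u^*(\cdot,-1)\big).$$

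**Lemma E.1.** There is $N_0\ge3$ such that the following holds if $N\ge N_0$ and $uN^2\le1/N_0$. On $\{|\vartheta|\le1\}$, the sup-norm distances of $V_u^*$ and $z$ from the constant functions are at least $c\eta N^{-2}$ and $c\eta N^{-1}$, respectively.

**Proof.** Put $\lambda_j=\beta+j^2N^2/2$. On $e^{ij\vartheta}$, the operator $e^{-\beta u}P_u^a$ is multiplication by $e^{-u\lambda_j+iaujN}$. The equation $H_u(V_u^*)=0$ reads

$$\tfrac12(A_u^{a=1}+A_u^{a=-1})V_u^*=f,\qquad f:=r+\alpha\log\cosh(z/\alpha).$$

Thus the Fourier coefficients of $V_u^*$ and $z$ are $\gamma_j\hat f(j)$ and $\gamma_j'\hat f(j)$, where

$$\gamma_j=\frac u{1-e^{-u\lambda_j}\cos(ujN)},\qquad \gamma_j'=\frac{ie^{-u\lambda_j}\sin(ujN)}{1-e^{-u\lambda_j}\cos(ujN)} .$$

We have $\gamma_0'=0$. For $j\ne0$ and $uN^2\le1$,

$$0<\gamma_j\le u+\frac1{\lambda_j}\le\frac3{N^2},\qquad |\gamma_j'|\le\frac{u|j|N}{e^{u\lambda_j}-1}\le\frac2N .$$

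Since $0\le\alpha\log\cosh(z/\alpha)\le|z|$, it follows that $\|f-r\|_0\le2\|f\|_0/N$.

Now let $N\to\infty$ and $uN^2\to0$. Then $f/\eta\to\varphi$ in $L^2(d\vartheta)$. For each $j\ne0$, we also have $N^2\gamma_j\to2/j^2$ and $N\gamma_j'\to2i/j$. The uniform bounds above and Parseval's identity give

$$\frac{N^2}\eta\big(V_u^*-\operatorname{mean}V_u^*\big)\to w,\qquad \frac N\eta z\to w'\qquad\text{in }L^2(d\vartheta),$$

where $w$ has mean zero and $-\frac12w''=\varphi-1$. On $[-1,1]$ we have $w''=2$, so both $w$ and $w'$ have positive $L^2$ distance from the constants there. The lemma follows. $\square$

### E.2 Proof of Theorem 4.3

Choose

$$N=\big\lceil N_0\sqrt{\ell/t_+}\big\rceil,\qquad h=4N\sqrt{t_-\ell}.$$

If the constant $c$ in the theorem is small enough, the assumption on $K$ gives $Kh\le1$. Because $K\ge1$, it also gives $uN^2\le t_-N^2\le1/N_0$. Thus Lemma E.1 applies.

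**Step 1: Admissible backup errors.** The record $F_0$ depends only on $\vartheta$. Over time $t$, the increment of $\vartheta$ is Gaussian with mean $Nat$ and variance $N^2t$. We answer every backup using the following modified transition laws, which keep all records functions of $\vartheta$.

For $t\le t_-$, clip the increment to $[-h,h]$. Since $Nt\le h/4$, clipping has probability at most $2e^{-9\ell/2}\le\delta/2$.

For $t\ge t_+$, replace the new value of $\vartheta$ by a uniform one. The variance is at least $9\ell$. The true density relative to the uniform law therefore differs from one by at most

$$2\sum_{j\ge1}e^{-9j^2\ell/2}\le\delta .$$

In both cases, the expectation of any target changes by at most $\delta$ times its sup norm. The same holds for mixtures over $t$. Since $\mathcal U$ avoids $(t_-,t_+)$, every backup has precision $\delta$.

**Step 2: The record stays constant on an interval.** We claim that $F_k$ is constant on $\{|\vartheta|\le2-kh\}$ for $k\le K$. This holds for $k=0$, because the reward vanishes there.

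Assume the claim for $k<K$, and start from a state with $|\vartheta|\le2-(k+1)h$. The departure record is the same for all such states. After a modified short transition, the arrival record is that same constant. After a modified long transition, its law does not depend on the starting state. Hence $f_{k+1}(\cdot,a)$ is constant on the smaller interval for each $a$, whatever the rule $\Psi$. This proves the claim.

**Step 3: Conclusion.** Since $Kh\le1$, the outputs $\hat V$ and $\hat q(\cdot,\pm1)$ are constant on $\{|\vartheta|\le1\}$. Lemma E.1 gives

$$\|\hat V-V_u^*\|_\infty\ge cN^{-s-2},\qquad \|\hat q-q_u^*\|_\infty\ge cN^{-s-1}.$$

Finally, $N\le2N_0\sqrt{\ell/t_+}$, which gives the stated bounds. $\square$
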